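# Limit value for optimal control with general means in a stationary environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Quincampoix and Renault proved that, along means satisfying their long-term condition, the values of an optimal control problem converge uniformly exactly when they form a totally bounded family. We extend their theorem to Lipschitz dynamics and bounded costs driven by an arbitrary stationary environment, known to the controller. Total boundedness is then needed in the controlled variable only. We keep the long-term condition and add a measurability assumption, which is void in the deterministic case.

The values converge in mean, uniformly in the initial state, if and only if they are totally bounded in mean, and the limit is given by a sup-inf formula. The criterion holds for almost every realization, in every such problem, if and only if the means satisfy the pointwise ergodic theorem for bounded functions. We deduce a limit value for compact nonexpansive systems with random coefficients and a uniformly continuous cost that does not depend on the control.

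## 1 Introduction

Let $(\sigma_t)_{t\ge0}$ be a measure-preserving semiflow on a probability space $(\Omega,\mathcal F,\mathbb P)$, called the *environment*. For each $\omega\in\Omega$ we study the control system in $\mathbb R^d$

$$y'(t)=f\big(\sigma_t\omega,y(t),u(t)\big),\qquad y(0)=y_0. \tag{1.1}$$

An *evaluation* is a Borel probability measure $\theta$ on $\mathbb R_+$. Its value function is

$$V_\theta(\omega,y_0)=\inf_{u(\cdot)}\int_{\mathbb R_+} g\big(\sigma_t\omega,y(t),u(t)\big)\,d\theta(t). \tag{1.2}$$

The uniform law $\nu_T$ on $[0,T]$ gives the Cesàro value, and exponential laws give the Abel values.

When $\Omega$ is a single point, this is the model of Li, Quincampoix and Renault [14]. They consider sequences $(\theta^k)$ that are asymptotically shift-invariant in total variation, which they call the *long-term condition* (LTC). By their main theorem [14, Theorem 4.1], $(V_{\theta^k})$ then converges uniformly if and only if it is totally bounded, and its only possible uniform accumulation point is

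$$\sup_\mu\ \inf_{t\ge0}V_{\mathcal T_t\sharp\mu}. \tag{1.3}$$

Here $\mathcal T_t\sharp\mu$ is the evaluation $\mu$ delayed by $t$.

One could try to treat (1.1) by adding time, or the environment, to the state. This fails even without control.

**Example 1.1.** Let the cost at time $t$ be $w(\sigma_t\omega)$, a stationary Markov chain on $\{0,1\}$ with both jump rates equal to $1$. Almost surely, the Cesàro values converge to $1/2$ from every initial time. The path also has arbitrarily long runs of zeros, so (1.3) equals $0$. Hence the problem with time as its state has no uniform accumulation point, and (1.3) gives the wrong limit.

Our main result (Theorem 4.2) shows that no compactness is needed in the direction of the environment. Assume the LTC and the hypotheses of Section 2.

- If $\{V_{\theta^k}(\omega,\cdot)\}_k$ is totally bounded for almost every $\omega$, then $\mathbb E\sup_y|V_{\theta^k}-V^*|\to0$. A weaker condition, total boundedness in mean, is necessary and sufficient.
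- The limit does not depend on $(\theta^k)$. For an ergodic environment it is
$$V^*(\omega,y)=\operatorname*{ess\,sup}_{\mu,\ e\,:\ \mathbb Ee=0}\ \inf_{t\ge0}\big[V_{\mathcal T_t\sharp\mu}(\omega,y)+e(\sigma_t\omega)\big],$$
where $e$ ranges over bounded measurable functions.
- If $(\theta^k)$ satisfies the pointwise ergodic theorem, as Cesàro and Abel means do, then uniform convergence and total boundedness are equivalent for almost every $\omega$. This restriction on $(\theta^k)$ is necessary.

For a one-point environment we recover all three parts of [14, Theorem 4.1]. For an autonomous system whose state $(x,y)$ has an uncontrolled component $x'=b(x)$, we may take the flow of $b$, with any invariant probability, as the environment. Total boundedness is then required in $y$ alone.

There are two consequences. The first is a limit value for random compact nonexpansive systems, without controllability or mixing. The second stays within the deterministic model of [14]: its criterion holds for almost every stationary modulation of the Cesàro or Abel means by a bounded ergodic weight, although nonconstant weights violate the LTC.

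The criterion of [14] has its origin in Renault's work in discrete time [17, 18], and the nonexpansive condition comes from [16]. Later papers represent the unique accumulation point for deterministic and stochastic systems [3, 4], construct controls that are nearly optimal for all regular evaluations [13], or transfer uniform convergence between families of means [10, 20]. All of these rely on compactness or uniformity over the whole state space.

For random coefficients, the closest result we know is due to Bousch and Mairesse [2]; see also Merlet [15]. They prove almost sure convergence for stationary backward products of max-plus matrices, which corresponds to Cesàro values with finitely many states. Other results use coercivity [9], a linear-quadratic structure [8], or random payoffs on a lattice [7]. We know of no earlier total boundedness criterion in a random environment.

Section 2 describes the model and Section 3 discusses the evaluations. Section 4 states the main result and derives its consequences, and Section 5 proves it. Section 6 discusses stochastic control with a progressively observed environment, and a weaker form of the LTC.

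## 2 Preliminaries

The map $(t,\omega)\mapsto\sigma_t\omega$ is measurable, $\sigma_0$ is the identity, $\sigma_{t+s}=\sigma_t\circ\sigma_s$, and each $\sigma_t$ preserves $\mathbb P$. Ergodicity is not assumed. Controls are Borel maps from $\mathbb R_+$ to a metric space $U$. We suppose that

$$\begin{cases} f:\Omega\times\mathbb R^d\times U\to\mathbb R^d\text{ and }g:\Omega\times\mathbb R^d\times U\to[0,1]\text{ are measurable},\\ |f(\omega,y,u)-f(\omega,z,u)|\le L|y-z|,\qquad |f(\omega,y,u)|\le L(1+|y|).\end{cases} \tag{2.1}$$

Then (1.1) has a unique global solution. We fix a nonempty set $Y\subset\mathbb R^d$ that is invariant for all $\omega$ and all controls. The choice $Y=\mathbb R^d$ is allowed.

**Fields.** A *field* is a real function $h$ on $\Omega\times Y$. We write $\|h\|(\omega)=\sup_{y\in Y}|h(\omega,y)|$. Fields $h_k$ converge to $h$ *in mean* if $\|h_k-h\|$ is measurable for the completion of $\mathbb P$ and $\mathbb E\|h_k-h\|\to0$. We assume:

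**(M)** For every finite linear combination $h$ of value functions, $\omega\mapsto\sup_{y\in Y}h(\omega,y)$ is measurable.

This is void when $\Omega$ is a point. The next lemma is proved in the Appendix.

**Lemma 2.1.** *Condition (M) holds if $U$ is separable, $f$ and $g$ are continuous in $u$, and $g$ has a modulus of continuity in $y\in Y$ independent of $(\omega,u)$.*

**Delayed evaluations.** The measure $\mathcal T_t\sharp\mu$ is the image of $\mu$ under $s\mapsto s+t$. Given $\omega$, $y_0$ and a control, the *cost stream* is $c(t)=g(\sigma_t\omega,y(t),u(t))$. We put $\mu\star c(t)=\int c(t+s)\,d\mu(s)$. Restricting and concatenating controls gives, for every control and every $t$,

$$V_{\mathcal T_t\sharp\mu}(\omega,y_0)\le V_\mu\big(\sigma_t\omega,y(t)\big)\le\mu\star c(t). \tag{2.2}$$

The infimum of the right-hand term over controls is the left-hand term. Hence

$$V_{\mathcal T_t\sharp\mu}(\omega,y_0)=\inf_{u(\cdot)}V_\mu\big(\sigma_t\omega,y(t)\big). \tag{2.3}$$

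**Averages of the environment.** For bounded measurable $e:\Omega\to\mathbb R$, let

$$P_te=e\circ\sigma_t,\qquad P_\theta e=\int P_te\,d\theta(t),\qquad \hat e=\liminf_{n\to\infty}P_{\nu_n}e.$$

We have $\mathbb EP_\theta e=\mathbb Ee$ and $P_\theta P_\mu=P_{\theta*\mu}$, where $*$ is convolution. By Birkhoff's theorem and the definition of $\hat e$,

$$P_{\nu_n}e\to\hat e\ \text{ a.s.},\qquad \mathbb E\hat e=\mathbb Ee,\qquad P_t\hat e\le\hat e\ \text{ everywhere}. \tag{2.4}$$

The last relation is an equality, but we only use the inequality. Comparing expectations gives $P_\theta\hat e=\hat e$ a.s.

**Tolls.** A *toll* is a bounded measurable $e$ with $\hat e=0$ a.s. For an ergodic environment this means $\mathbb Ee=0$. For every bounded measurable $e$, the function $e-\hat e$ is a toll.

**Example 2.2.** Let $Y$ be the unit disc in $\mathbb C$ and $f(\omega,y,u)=i\,u\,b(\omega)\,y$, with $U\subset\mathbb R$ bounded and $b$ real, bounded and measurable. Corollary 4.4 gives a limit value for every cost $g(\omega,y)$ with a modulus of continuity in $y$ independent of $\omega$.

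The limit can depend on both variables, even in an ergodic environment. Take $\sigma_t\omega=e^{it}\omega$ on the unit circle, $U=\{1\}$, $b=1$ and $g=(1+\operatorname{Re}(\bar\omega y))/2$. Then $V_\theta=g$ for every $\theta$.

## 3 On the long-term condition and pointwise ergodic sequences

For two evaluations let $\delta(\mu,\mu')=\sup_Q|\mu(Q)-\mu'(Q)|$. The integrals of a $[0,1]$-valued function against $\mu$ and $\mu'$ differ by at most $\delta(\mu,\mu')$. Thus $\|V_\mu-V_{\mu'}\|\le\delta(\mu,\mu')$. Following [14], put

$$TV_s(\theta)=\sup_Q|\theta(Q)-\theta(Q+s)|.$$

This equals $\delta(\mathcal T_s\sharp\theta,\theta)$, because $\mathcal T_s\sharp\theta-\theta$ has total mass zero and its positive part is carried by $[s,\infty)$.

A sequence $(\theta^k)$ satisfies the **LTC** if $\sup_{s\le S}TV_s(\theta^k)\to0$ for every $S$. As $TV_s$ is subadditive in $s$, it suffices to check $S=1$. Since $\delta(\theta*\mu,\theta)\le\sup_{s\le S}TV_s(\theta)+\mu((S,\infty))$, the LTC implies

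$$\delta(\theta^k*\mu,\theta^k)\to0\quad\text{for every evaluation }\mu. \tag{3.1}$$

Applying this to $(\nu_n)$ shows that $P_\mu e$ is a toll whenever $e$ is.

**Definition 3.1.** The sequence $(\theta^k)$ is *pointwise ergodic* if $P_{\theta^k}e$ converges almost surely, for every environment and every bounded measurable $e$.

**Example 3.2.** Cesàro means with horizons tending to infinity are pointwise ergodic. So is every LTC sequence with nonincreasing densities, such as Abel means. Indeed, such an evaluation is a mixture $\theta^k=\int\nu_T\,d\pi_k(T)$, and $\pi_k((0,T])\le\theta^k([0,T])\le TV_{T+1}(\theta^k)\to0$.

**Example 3.3.** The uniform laws on $[k,k+\lfloor\sqrt k\rfloor]$ satisfy the LTC but are not pointwise ergodic. Akcoglu and del Junco [1] showed that the corresponding discrete ergodic averages of an indicator function can diverge on a set of positive measure. In the suspension flow, the continuous averages differ from the discrete ones by $O(k^{-1/2})$.

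We recall the classical mean ergodic theorem in the form needed below.

**Lemma 3.4.** *Under the LTC, $\mathbb E|P_{\theta^k}e-\hat e|\to0$ for every bounded measurable $e$. If $(\theta^k)$ is also pointwise ergodic, then $P_{\theta^k}e\to\hat e$ a.s.*

**Proof.** Almost surely,
$$P_{\theta^k}e-\hat e=(P_{\theta^k}-P_{\theta^k*\nu_n})e+P_{\theta^k}(P_{\nu_n}e-\hat e).$$
For fixed $n$, the first term tends to $0$ uniformly by (3.1). The second has $L^1$ norm at most $\mathbb E|P_{\nu_n}e-\hat e|$, which tends to $0$ with $n$. An almost sure limit must agree with the $L^1$ limit. ∎

## 4 Main Result

For an evaluation $\mu$ and a bounded measurable $e$, define

$$V_{\mu,e}(\omega,y)=\inf_{t\ge0}\big[V_{\mathcal T_t\sharp\mu}(\omega,y)+P_te(\omega)\big].$$

An adversary announces an evaluation and a toll. The controller chooses when the evaluation starts, and pays the toll in force at that time. The toll prevents him from profiting by waiting for an exceptional stretch of the environment, as he could in Example 1.1.

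**Definition 4.1.** A field $W$ is a *majorant* of a family of fields if, for each member $h$, almost surely $W(\omega,\cdot)\ge h(\omega,\cdot)$ on $Y$. We denote by $V^*$ the least majorant of
$$\{V_{\mu,e}:\ \mu\text{ an evaluation},\ e\text{ a toll}\},$$
when there is one. It is unique up to a null set of $\omega$.

When $\Omega$ is a point, the only toll is $0$ and $V^*$ is (1.3).

Fix a sequence $(\theta^k)$ and write $V_k=V_{\theta^k}$. We call $(V_k)$ *totally bounded in mean* if

$$\varepsilon_N:=\sup_k\ \mathbb E\min_{j\le N}\|V_k-V_j\|\xrightarrow[N\to\infty]{}0.$$

The minimum is inside the expectation, so the nearest $V_j$ may depend on $\omega$. By dominated convergence, the condition holds if $\{V_k(\omega,\cdot)\}_k$ is totally bounded for almost every $\omega$.

To measure the failure of total boundedness at a given $\omega$, put

$$\chi_{n,N}=\limsup_k\min_{n\le j\le N}\|V_k-V_j\|,\qquad \chi=\lim_{n\to\infty}\lim_{N\to\infty}\chi_{n,N}.$$

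The inner limit is nonincreasing and the outer one is nondecreasing. We have $\chi(\omega)=0$ exactly when $\{V_k(\omega,\cdot)\}_k$ is totally bounded.

**Theorem 4.2.** *Assume (2.1) and (M), and let $(\theta^k)$ satisfy the LTC.*

*(i) The family $\{V_{\theta^k,e}: k\ge1,\ e\text{ a toll}\}$ has the same majorants as the family in Definition 4.1.*

*(ii) If a subsequence of $(V_k)$ converges in mean, then $V^*$ exists and is its limit.*

*(iii) The sequence $(V_k)$ converges in mean if and only if it is totally bounded in mean.*

*(iv) Suppose that $(\theta^k)$ is also pointwise ergodic, and let $\overline V=\limsup_kV_k$. Then almost surely*
$$\tfrac12\chi\le\limsup_k\|V_k-\overline V\|\le2\chi.$$
*In particular, for almost every $\omega$, the sequence $(V_k(\omega,\cdot))$ converges uniformly on $Y$ if and only if it is totally bounded. If this happens almost surely, the limit is $V^*$.*

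The subsequence in (ii) does not depend on $\omega$. We make no claim about subsequences that do.

**Corollary 4.3.** *Assume (2.1) and (M). Suppose that $Y$ is compact and that, for almost every $\omega$, the family $\{V_\theta(\omega,\cdot)\}_\theta$ is equicontinuous, with a modulus that may depend on $\omega$. Then $V^*$ exists, and:*

*(a) for every $\varepsilon>0$ there is $\eta>0$ such that $\sup_{s\le1}TV_s(\theta)\le\eta$ implies $\mathbb E\|V_\theta-V^*\|\le\varepsilon$;*

*(b) $\|V_{\theta^k}-V^*\|\to0$ a.s. along every pointwise ergodic LTC sequence;*

*(c) almost surely, the Cesàro and Abel values converge uniformly to $V^*$ as the horizon tends to infinity and the discount rate tends to zero.*

**Proof.** Ascoli's theorem gives almost sure total boundedness. Theorem 4.2 then gives (b), and convergence in mean along every LTC sequence. A failure of (a) would produce an LTC sequence without convergence in mean.

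For (c), apply (b) to the horizons $k$ and to the discount rates $1/k$. The evaluation with parameter $T\in[k,k+1]$ is within $\delta$-distance $O(1/k)$ of the one with parameter $k$. ∎

**Corollary 4.4.** *Assume (2.1), with $Y$ compact, $U$ separable and $f$ continuous in $u$. Suppose that $g=g(\omega,y)$ has a modulus of continuity in $y\in Y$ independent of $\omega$. Suppose also that, for a bounded measurable $\ell:\Omega\to\mathbb R$,*

$$\sup_{a\in U}\inf_{b\in U}\big\langle y-z,f(\omega,y,a)-f(\omega,z,b)\big\rangle\le\ell(\omega)|y-z|^2\qquad(\omega\in\Omega,\ y,z\in Y),$$

*and that $C(\omega)=\sup_{t\ge0}\int_0^t\ell(\sigma_s\omega)\,ds$ is almost surely finite. Then the conclusions of Corollary 4.3 hold.*

The case $\ell=0$ is the nonexpansive condition of [14, 16]. The hypothesis on $C$ also holds if the environment is ergodic and $\mathbb E\ell<0$, which allows arbitrarily long expanding periods.

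**Proof.** Lemma 2.1 gives (M). Fix $\omega$ with $C(\omega)<\infty$, states $y_0,z_0\in Y$, a control $u$ with trajectory $y(\cdot)$ from $y_0$, and a step $h>0$. Fix also a dense sequence in $U$.

We build a control $v$ and its trajectory $z(\cdot)$ from $z_0$ on the successive intervals $[t_i,t_{i+1})$, where $t_i=ih$. For $t$ in such an interval, let $v(t)$ be the first term $b$ of the dense sequence with

$$\big\langle y(t_i)-z(t_i),\,f(\sigma_t\omega,y(t_i),u(t))-f(\sigma_t\omega,z(t_i),b)\big\rangle\le\ell(\sigma_t\omega)|y(t_i)-z(t_i)|^2+h.$$

This defines a Borel control. On $Y$, the function $f$ is bounded and Lipschitz in the state. Hence $D=|y-z|^2$ satisfies $D'\le2\ell(\sigma_t\omega)D+Kh$ a.e., with $K$ independent of $h$. By Gronwall's lemma,
$$|y(t)-z(t)|\le e^{C(\omega)}|y_0-z_0|+o(1)\qquad(h\to0),$$
locally uniformly in $t$.

Let $m_g$ be a continuous nondecreasing modulus for $g$. Let $h\to0$, optimize over $u$, and exchange $y_0$ and $z_0$. For every $\theta$ we obtain
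$$|V_\theta(\omega,y_0)-V_\theta(\omega,z_0)|\le m_g\big(e^{C(\omega)}|y_0-z_0|\big).$$
So Corollary 4.3 applies. ∎

The next result concerns the deterministic model of [14], with no additional regularity.

**Corollary 4.5.** *Let $f$ and $g$ satisfy (2.1) and be independent of $\omega$. Let the environment be ergodic, let $w:\Omega\to[0,1]$ be measurable with $\mathbb Ew>0$, and let $(\theta^k)$ be a pointwise ergodic LTC sequence. For almost every $\omega$, the evaluations*
$$d\theta^k_\omega(t)=\frac{w(\sigma_t\omega)\,d\theta^k(t)}{P_{\theta^k}w(\omega)}$$
*are defined for large $k$, and their values converge uniformly if and only if they are totally bounded. Unless $w$ is a.s. constant, $(\theta^k_\omega)_k$ almost surely violates the LTC.*

The exceptional null set may depend on $f$ and $g$.

**Proof.** Consider the cost $w(\omega)g(y,u)$. A linear combination of its values for $\mu_1,\dots,\mu_n$ is a Lipschitz function of the path $t\mapsto w(\sigma_t\omega)$ in $L^1(\mu_1+\dots+\mu_n)$, uniformly in $y$. This space is separable, and the path is a measurable function of $\omega$ by Fubini's theorem. So (M) holds.

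The $\theta^k$-value for this cost is $P_{\theta^k}w(\omega)$ times the $\theta^k_\omega$-value for $g$. The factor tends to $\mathbb Ew>0$ a.s., so Theorem 4.2(iv) gives the equivalence.

If $w$ is not a.s. constant, ergodicity gives $s$ with $\mathbb E(w-P_sw)^2>0$. Testing against the function $t\mapsto w(\sigma_t\omega)$, we get almost surely
$$TV_s(\theta^k_\omega)\ge\frac{P_{\theta^k}\big(w(w-P_sw)\big)(\omega)}{P_{\theta^k}w(\omega)}\longrightarrow\frac{\mathbb E(w-P_sw)^2}{2\,\mathbb Ew}>0.\qquad∎$$

Finally, the additional hypothesis in (iv) cannot be weakened.

**Counter-example 4.6.** Suppose that $(\theta^k)$ satisfies the LTC but is not pointwise ergodic, as in Example 3.3. There are then an environment and a measurable $w:\Omega\to[0,1]$ such that $P_{\theta^k}w$ diverges with positive probability. Take $f=0$ and $g=w(\omega)$. The functions $V_k(\omega,\cdot)=P_{\theta^k}w(\omega)$ are constants in $[0,1]$. They are totally bounded for every $\omega$, yet they diverge with positive probability.

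## 5 Proof of main result: Theorem 4.2

Throughout this section $(\theta^k)$ satisfies the LTC. The proof in [14] approximates the whole reachable set by its part reached in bounded time. That step is unavailable here, since the environment carries no compactness. We proceed in three stages.

- Subsection 5.1 gives the dynamic programming inequalities and Part (i). Proposition 5.2 is the averaging argument of [14, Proposition 5.1], with a toll added.
- Subsection 5.2 builds the limit from convex combinations of the $V_k$. This device comes from the linear mean ergodic theorem [11], and the compactness step is in the spirit of [5]. A one-sided bound then gives convergence of the $V_k$ themselves.
- Subsection 5.3 proves Part (iv), using a finite form of the pointwise ergodic theorem that is valid for all cost streams at once. It is obtained by Furstenberg's correspondence argument [6] and is similar to the metastable statements in [19].

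### 5.1 Preliminary results and proof for Part (i)

Call a field $W$ *monotone* if $W(\omega,y_0)\le W(\sigma_t\omega,y(t))$ for all $\omega$, $y_0$, $t$ and all controls.

**Lemma 5.1.** *(a) If $H_n\in\operatorname{conv}\{V_k:k\ge n\}$ for each $n$, then $\limsup_nH_n$ is monotone.*

*(b) Let $B$ be a finite nonempty set of indices, and let $\Phi:\mathbb R^B\to\mathbb R$ be a convex combination of the coordinates or their maximum. Let $W$ be monotone and $e$ bounded measurable, with $W\le\Phi((V_k)_{k\in B})+e$ on $\Omega\times Y$. Then every cost stream $c$ from $(\omega,y_0)$ satisfies*
$$W(\omega,y_0)\le\Phi\big((\theta^k\star c(t))_{k\in B}\big)+P_te(\omega)\qquad(t\ge0).$$

**Proof.** The first inequality in (2.2) gives
$$V_k(\omega,y_0)\le V_k(\sigma_t\omega,y(t))+TV_t(\theta^k).$$
Taking convex combinations and upper limits proves (a). For (b), use monotonicity, then the hypothesis at $(\sigma_t\omega,y(t))$, and then the second inequality in (2.2). ∎

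**Proposition 5.2.** *For all evaluations $\mu,\theta$ and every bounded measurable $e$,*
$$V_{\mu,e}\le V_\theta+P_\theta e+\delta(\theta*\mu,\theta).$$

**Proof.** For every cost stream $c$ from $(\omega,y_0)$ and every $t$, we have $V_{\mu,e}(\omega,y_0)\le\mu\star c(t)+P_te(\omega)$. Integration against $\theta$ gives
$$V_{\mu,e}(\omega,y_0)\le\int c\,d(\theta*\mu)+P_\theta e(\omega).$$
Replace $\theta*\mu$ by $\theta$, at a cost of $\delta(\theta*\mu,\theta)$, and minimize over controls. ∎

**Proof for Part (i).** Let $e$ be a toll. Apply Proposition 5.2 with $\theta=\mathcal T_t\sharp\theta^k$ and take the infimum over $t$:
$$V_{\mu,e}\le V_{\theta^k,\,P_{\theta^k}e}+\delta(\theta^k*\mu,\theta^k).$$
Each $P_{\theta^k}e$ is a toll, and the last term tends to $0$ by (3.1). So a majorant of the smaller family dominates $V_{\mu,e}$ almost surely. The converse is immediate. ∎

### 5.2 Proof for Parts (ii)–(iii)

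**Proposition 5.3.** *Let $H_n=\sum_{k\ge n}\alpha^n_kV_k$ be finite convex combinations with $\sum_n\mathbb E\|H_{n+1}-H_n\|<\infty$, and let $W=\limsup_nH_n$. Then $V^*$ exists and equals $W$. Moreover, there are measurable functions $e_n,\rho_k\ge0$, with $\mathbb Ee_n\to0$ and $\mathbb E\rho_k\to0$, such that everywhere*
$$\|W-H_n\|\le e_n,\qquad W\le V_k+\rho_k.$$

**Proof.** Put $e_n=\sup_{m\ge n}\|H_m-H_n\|$. It is measurable by (M), takes values in $[0,1]$, dominates $\|W-H_n\|$, and has mean tending to $0$.

Let $\mu_n=\sum_k\alpha_k^n\theta^k$. The field $W$ is monotone by Lemma 5.1(a). Apply Lemma 5.1(b) to $W\le H_n+e_n$, and minimize over controls and over $t$. This gives

$$W\le V_{\mu_n,e_n}. \tag{5.1}$$

By Proposition 5.2, we have $W\le V_k+\rho_k$ with
$$\rho_k=\inf_n\big[P_{\theta^k}e_n+\delta(\theta^k*\mu_n,\theta^k)\big].$$
By (3.1), $\limsup_k\mathbb E\rho_k\le\mathbb Ee_n$ for every $n$. Hence $\mathbb E\rho_k\to0$.

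We next check that $W$ is a majorant. Let $\mu$ be an evaluation and $e$ a toll. Averaging Proposition 5.2 with the weights $\alpha^n_k$ gives
$$V_{\mu,e}\le W+e_n+\sum_k\alpha_k^n\big[\,|P_{\theta^k}e|+\delta(\theta^k*\mu,\theta^k)\big].$$
The error term is nonnegative and independent of $y$. Its mean tends to $0$ by Lemma 3.4 and (3.1), so its infimum over $n$ vanishes a.s.

Finally, let $W'$ be any majorant. Since $P_t\hat e_n\le\hat e_n$, inequality (5.1) yields almost surely
$$W\le V_{\mu_n,\,e_n-\hat e_n}+\hat e_n\le W'+\hat e_n.$$
As $\hat e_n\ge0$ and $\mathbb E\hat e_n=\mathbb Ee_n\to0$, we get $W\le W'$ a.s. ∎

In this situation $H_n(\omega,\cdot)$ converges uniformly for almost every $\omega$. Thus $\|V_k-W\|=\lim_n\|V_k-H_n\|$ a.s., and this function is measurable for the completion of $\mathbb P$.

**Proof for Part (ii).** From a subsequence converging in mean, extract $(V_{k_n})$ with $\sum_n\mathbb E\|V_{k_{n+1}}-V_{k_n}\|<\infty$. Apply Proposition 5.3 to $H_n=V_{k_n}$. ∎

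**Proof for Part (iii).** We have $\varepsilon_N\le\sup_{k\ge N}\mathbb E\|V_k-V_N\|$, so convergence in mean implies $\varepsilon_N\to0$.

Conversely, suppose that $\varepsilon_N\to0$, and let $K$ be any infinite set of indices. It suffices to show that $V^*$ exists and that

$$\liminf_{k\in K}\mathbb E\|V_k-V^*\|=0. \tag{5.2}$$

Put $r_k^N=\min_{j\le N}\|V_k-V_j\|$, and let $J_k^N(\omega)$ be the least index attaining this minimum.

*Step 1: convergent convex combinations.* The vectors
$$a_k=\big(2^{-N}\mathbf 1_{\{J_k^N=j\}}\big)_{1\le j\le N<\infty}$$
are bounded in the Hilbert space $L^2(\Omega;\ell^2)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\sum_{k\in K,\,k\ge n}\alpha_k^na_k$ that converge in norm. So for each pair $j\le N$, the functions $b_n^{N,j}=\sum_k\alpha^n_k\mathbf 1_{\{J_k^N=j\}}$ converge in $L^1$ as $n\to\infty$.

Let $H_n=\sum_k\alpha_k^nV_k$. Its distance to $\sum_{j\le N}b_n^{N,j}V_j$ is at most $\sum_k\alpha_k^nr_k^N$. Therefore
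$$\mathbb E\|H_n-H_m\|\le2\varepsilon_N+\sum_{j\le N}\mathbb E\big|b_n^{N,j}-b_m^{N,j}\big|.$$
Hence $(H_n)$ is Cauchy in mean. After passing to a subsequence, Proposition 5.3 applies and provides $W=V^*$, $e_n$ and $\rho_k$.

*Step 2: removal of the convex combinations.* Put $h_k=V_k-W$. Since $h_k\ge-\rho_k$, we have $|h_k|\le h_k+2\rho_k$. Consequently, on $\Omega\times Y$,

$$\sum_k\alpha_k^n|h_k|\le\beta_n:=e_n+2\sum_k\alpha_k^n\rho_k,\qquad\text{with }\mathbb E\beta_n\to0. \tag{5.3}$$

Fix $\omega$ and $j\le N$, and let $I_j=\{k:J_k^N(\omega)=j\}$. For $k\in I_j$ we have $\|h_k-h_j\|=r_k^N$. So (5.3) gives, for every $y$,
$$\Big(\sum_{k\in I_j}\alpha_k^n\Big)|h_j(\omega,y)|\le\beta_n+\sum_{k\in I_j}\alpha_k^nr_k^N.$$
Take the supremum over $y$ and use $\|h_k\|\le\|h_j\|+r_k^N$:
$$\sum_{k\in I_j}\alpha_k^n\|h_k\|\le\beta_n+2\sum_{k\in I_j}\alpha_k^nr_k^N.$$
Summing over $j\le N$ and taking expectations, we obtain
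$$\sum_k\alpha_k^n\,\mathbb E\|V_k-V^*\|\le N\,\mathbb E\beta_n+2\varepsilon_N.$$
Letting $n\to\infty$ and then $N\to\infty$ proves (5.2). ∎

### 5.3 Proof for Part (iv)

From now on $(\theta^k)$ is also pointwise ergodic. The next lemma is stated for random streams, with expectation $\mathbf E$, for use in Section 6. In this section the streams are deterministic and $\mathbf E$ can be ignored.

**Lemma 5.4.** *Let $B_n\subset\{n,n+1,\dots\}$ be finite and nonempty, and put $M_nc(t)=\max_{k\in B_n}\theta^k\star c(t)$. For every $\varepsilon>0$ and every $p$, there is $q\ge p$ with the following property. For every $l\ge q$ and every jointly measurable $[0,1]$-valued process $c$,*
$$\min_{p\le n\le q}\ \mathbf E\int(M_nc-c)\,d\theta^l\le\varepsilon.$$

**Proof.** Suppose not. Then for each $q\ge p$ there are $l_q\ge q$ and $c_q$ with
$$\mathbf E\int(M_nc_q-c_q)\,d\theta^{l_q}>\varepsilon\qquad(p\le n\le q).$$

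Let $X$ be the set of $1$-Lipschitz functions from $\mathbb R_+$ to $[0,1]$. It is compact and metrizable for locally uniform convergence, and the shifts $S_tx=x(t+\cdot)$ form a continuous semiflow on it. The function $x_q=\nu_1\star c_q$ belongs to $X$.

Put $\eta_n=\sup_{k\ge n}\delta(\theta^k*\nu_1,\theta^k)$, which tends to $0$. Since $\theta\star x_q=(\theta*\nu_1)\star c_q$, we get

$$\mathbf E\int(M_nx_q-x_q)\,d\theta^{l_q}\ge\varepsilon-2\eta_n\qquad(p\le n\le q). \tag{5.4}$$

Let $m_q$ be the law of $S_tx_q$, where $t$ is drawn independently with law $\theta^{l_q}$. Let $m$ be a weak limit point of $(m_q)$. The measure $m_q$ and its image under $S_s$ differ by at most $TV_s(\theta^{l_q})$ on every Borel set. So $m$ is invariant, and $(X,m,(S_t))$ is an environment.

The function $F_n(x)=M_nx(0)-x(0)$ is continuous on $X$. Hence (5.4) gives $\int F_n\,dm\ge\varepsilon-2\eta_n$ for every $n\ge p$.

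Now apply Lemma 3.4 in this environment to $h(x)=x(0)$. It shows that $M_nx(0)\to\hat h(x)$ for $m$-almost every $x$. Therefore $\int F_n\,dm\to\int(\hat h-h)\,dm=0$, a contradiction. ∎

**Proof for Part (iv).**

*Step 1: lower bound for $V_l$.* As $N$ increases, $\chi_{n,N}$ decreases to a limit that is at most $\chi$. Choose $N_n\ge n$ with $\mathbb E(\chi_{n,N_n}-\chi)^+\le2^{-n}$, and set
$$B_n=\{n,\dots,N_n\},\qquad e_p=\chi+\sup_{n\ge p}(\chi_{n,N_n}-\chi)^+.$$
For every $k$ we have $V_k\le\max_{j\in B_n}V_j+\min_{j\in B_n}\|V_k-V_j\|$. Taking the upper limit in $k$ gives
$$\overline V\le\max_{j\in B_n}V_j+e_p\qquad(n\ge p).$$
The field $\overline V$ is monotone by Lemma 5.1(a). By Lemma 5.1(b), every cost stream $c$ from $(\omega,y_0)$ satisfies
$$\overline V(\omega,y_0)\le M_nc(t)+P_te_p(\omega)\qquad(t\ge0,\ n\ge p).$$

Fix $\varepsilon>0$, take $q$ from Lemma 5.4, and let $l\ge q$. Integrate the last inequality against $\theta^l$, using the index $n$ that the lemma provides for $c$. Neither $q$ nor $e_p$ depends on $c$. Minimizing over controls therefore gives
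$$\overline V\le V_l+\varepsilon+P_{\theta^l}e_p\qquad\text{on }\Omega\times Y.$$
By Lemma 3.4, $P_{\theta^l}e_p\to\hat e_p$ a.s. Moreover $\hat e_p\ge\hat\chi$ and $\mathbb E(\hat e_p-\hat\chi)\le2^{1-p}$. Letting $\varepsilon\to0$ and $p\to\infty$, we obtain

$$\limsup_l\ \sup_{y\in Y}(\overline V-V_l)\le\hat\chi\quad\text{a.s.} \tag{5.5}$$

*Step 2: upper bound for $V_l$.* Fix $\omega$ and $\varepsilon>0$. There is $N$ such that each $V_l$ with $l$ large lies within $\chi+\varepsilon$ of some $V_{j(l)}$ with $j(l)\le N$. For $l$ large enough, the value $j(l)$ is taken infinitely often. Then $V_l\le V_k+2\chi+2\varepsilon$ for infinitely many $k$. Hence

$$\limsup_l\ \sup_{y\in Y}(V_l-\overline V)\le2\chi. \tag{5.6}$$

*Step 3: invariance of $\chi$.* By (2.3) and the invariance of $Y$,
$$\|V_j-V_k\|(\omega)\le\|V_j-V_k\|(\sigma_t\omega)+TV_t(\theta^j)+TV_t(\theta^k).$$
Passing to the limits that define $\chi$ gives $\chi\le P_t\chi$ for all $t$, so $\chi\le\hat\chi$. These two functions have the same mean, and thus $\chi=\hat\chi$ a.s.

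Now (5.5) and (5.6) give $\limsup_k\|V_k-\overline V\|\le2\chi$ a.s. The other inequality follows from
$$\chi\le\liminf_n\chi_{n,n}\le2\limsup_k\|V_k-\overline V\|.$$
If $\chi=0$ a.s., then $V_k\to V^*$ in mean by (ii) and (iii), so $\overline V=V^*$. ∎

## 6 Discussion

### 6.1 Stochastic control and progressive observation

In (1.2) the controller knows the future of the environment. The proof also covers models where he does not, provided that they satisfy the dynamic programming principle.

Let the environment be a Markov process with càdlàg paths in a Polish space $\Omega$, Borel transition semigroup $(P_t)$ and invariant law $\mathbb P$. Let $Y$ be a measurable space. To each $(\omega,y_0)$ attach a nonempty set of *plays*. A play is a filtered probability space, with filtration $(\mathcal G_t)$ and expectation $\mathbf E$, carrying:

- an adapted process $(\omega_t,y_t)$ such that $\omega_t$ has law $P_t(\omega,\cdot)$;
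- a jointly measurable cost process $c(t)\in[0,1]$.

Put $V_\theta(\omega,y_0)=\inf\mathbf E\int c\,d\theta$, where the infimum is over plays. Assume that these functions are universally measurable and satisfy (M). Assume also that, for every play, every $t$ and every $\mu$,

$$V_{\mathcal T_t\sharp\mu}(\omega,y_0)\le\mathbf E\,V_\mu(\omega_t,y_t),\qquad V_\mu(\omega_t,y_t)\le\mathbf E\big[\mu\star c(t)\mid\mathcal G_t\big]\ \text{ a.s.} \tag{6.1}$$

Define $P_\theta$, $\hat e$, tolls and $V^*$ from $(P_t)$ as before.

**Theorem 6.1.** *In this setting, Parts (i)–(iii) of Theorem 4.2 hold for every LTC sequence. If the sequence is also pointwise ergodic and $\{V_k(\omega,\cdot)\}_k$ is almost surely totally bounded, then $\|V_k-V^*\|\to0$ a.s.*

**Proof.** The shift on the path space, under the stationary law, is an environment in the sense of Section 2. The function $P_\theta e(\omega_0)$ is the conditional expectation of $\int e(\omega_t)\,d\theta(t)$ given $\omega_0$. By conditional dominated convergence, $P_{\theta^k}e$ converges a.s. along every pointwise ergodic sequence, including $(\nu_n)$. Fatou's lemma gives $P_t\hat e\le\hat e$. So (2.4) and Lemma 3.4 hold.

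Call $W$ monotone if $W(\omega,y_0)\le\mathbf EW(\omega_t,y_t)$ for all plays and all $t$. Lemma 5.1(a) follows from the first inequality in (6.1) and the reverse Fatou lemma. Since $\Phi$ is convex and nondecreasing, the second inequality in (6.1) and Jensen's inequality give Lemma 5.1(b), with $\mathbf E$ in front of $\Phi$.

With $\mathbf E$ placed before each expression in $c$, the rest of Section 5 is unchanged, except for Step 3 of Part (iv). When $\chi=0$ a.s., also $\hat\chi=0$ a.s., so (5.5) and (5.6) already give uniform convergence. Parts (ii) and (iii) identify the limit. ∎

### 6.2 On a weaker long-term condition

Section 6 of the arXiv version of [14] asks whether the condition "$TV_s(\theta^k)\to0$ for each $s$" is strictly weaker than the LTC. The two conditions are equivalent, so all our results hold under either. The argument is the standard one for Reiter's condition in amenability theory [12], and we claim no novelty for it.

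The function $s\mapsto TV_s(\theta)$ is a supremum of continuous functions, obtained from continuous test functions, so it is measurable. By dominated convergence, the pointwise condition gives
$$\delta(\theta^k*\nu_T,\theta^k)\le\frac1T\int_0^TTV_s(\theta^k)\,ds\to0.$$
Since $TV_s(\theta^k*\nu_T)\le TV_s(\nu_T)\le s/T$, we have
$$\sup_{s\le S}TV_s(\theta^k)\le2\,\delta(\theta^k*\nu_T,\theta^k)+S/T.$$
Letting $k\to\infty$ and then $T\to\infty$ gives the LTC.

## 7 Appendix

**Proof for Lemma 2.1.** Fix a countable dense subset of $U$. Let $\mathcal U_0$ be the countable set of right-continuous step controls with values in this subset and finitely many jumps, all at rational times.

Given $\theta$ and a control $u$, some sequence $(u_n)$ in $\mathcal U_0$ converges to $u$ almost everywhere for the finite measure $e^{-t}dt+\theta$. Gronwall's lemma and dominated convergence give
$$|y_n(t)-y(t)|\le e^{Lt}\int_0^t\big|f(\sigma_s\omega,y(s),u_n(s))-f(\sigma_s\omega,y(s),u(s))\big|\,ds\to0.$$
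The cost streams thus converge $\theta$-almost everywhere, so the infimum in (1.2) can be restricted to $\mathcal U_0$.

For a fixed control and initial state, Picard iteration shows that the trajectory is jointly measurable in $(t,\omega)$. Hence $V_\theta(\cdot,y_0)$ is measurable.

Two trajectories with the same control satisfy $|y(t)-z(t)|\le e^{Lt}|y_0-z_0|$, so $V_\theta(\omega,\cdot)$ is continuous on $Y$. The supremum in (M) can therefore be taken over a countable dense subset of $Y$, and it is measurable. ∎

## References

[1] M. A. Akcoglu, A. del Junco, Convergence of averages of point transformations, *Proc. Amer. Math. Soc.* 49 (1975).

[2] T. Bousch, J. Mairesse, Finite-range topical functions and uniformly topical functions, *Dyn. Syst.* 21 (2006).

[3] R. Buckdahn, J. Li, M. Quincampoix, J. Renault, Representation formulas for limit values of long run stochastic optimal controls, *SIAM J. Control Optim.* 58 (2020).

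[4] R. Buckdahn, M. Quincampoix, J. Renault, On representation formulas for long run averaging optimal control problem, *J. Differential Equations* 259 (2015).

[5] J. Diestel, Remarks on weak compactness in $L_1(\mu,X)$, *Glasgow Math. J.* 18 (1977).

[6] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, 1981.

[7] M. González García, G. Vigeral, Percolation Markov decision processes, arXiv:2609.19905.

[8] G. Guatteri, F. Masiero, Ergodic optimal quadratic control for an affine equation with stochastic and stationary coefficients, arXiv:0804.4362.

[9] W. Jing, P. E. Souganidis, H. V. Tran, Stochastic homogenization of viscous superquadratic Hamilton–Jacobi equations in dynamic random environment, arXiv:1606.06409.

[10] D. Khlopin, On asymptotic value for dynamic games with saddle point, arXiv:1501.06933.

[11] U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.

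[12] A. L. T. Paterson, *Amenability*, American Mathematical Society, 1988.

[13] X. Li, Uniform value for some nonexpansive optimal control problems with general evaluations, arXiv:1603.03936.

[14] X. Li, M. Quincampoix, J. Renault, Limit value for optimal control with general means, *Discrete Contin. Dyn. Syst.* 36 (2016). Numbering refers to the arXiv version of March 2015.

[15] G. Merlet, Cycle time of stochastic max-plus linear systems, arXiv:0712.2559.

[16] M. Quincampoix, J. Renault, On the existence of a limit value in some nonexpansive optimal control problems, *SIAM J. Control Optim.* 49 (2011).

[17] J. Renault, Uniform value in dynamic programming, *J. Eur. Math. Soc.* 13 (2011).

[18] J. Renault, General limit value in dynamic programming, *J. Dyn. Games* 1 (2014).

[19] T. Tao, Norm convergence of multiple ergodic averages for commuting transformations, *Ergodic Theory Dynam. Systems* 28 (2008).

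[20] B. Ziliotto, Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games, arXiv:1609.02175.
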